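\documentclass{llncs}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage{color,framed}
\definecolor{shadecolor}{gray}{0.9}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Dir}{\mathit{Dir}}
\newenvironment{sproof}{\begin{shaded}\begin{proof}}{\qed\end{proof}\end{shaded}}
\begin{document}

\title{\textsc{The Worth of a Surprise: Sharp Limits on Optimal Bayesian
Exploration with Dirichlet Priors}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
How much more can an optimal Bayesian explorer learn than one that ignores its
observations? We settle the worst case for independent Dirichlet priors. If
every experiment is always available, the factor is exactly $3/2$, and so is
the factor over greedy exploration. If the agent moves among the experiments
for $\tau$ steps under known dynamics, the factor is
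$(\frac12+o(1))\log\tau/\log\log\tau$.
\end{abstract}

\section{Introduction}

An agent has a limited time in which to learn about several unknown
distributions. Sun, Gomez and Schmidhuber \cite{SGS} showed how it can maximize
its expected information gain, by a recursion over all future actions and
observations, and they studied independent Dirichlet priors in detail. The
recursion is expensive because it prepares a response to everything that the
agent might see. This leads to a question:

\begin{quote}
\emph{How much information does an agent gain by planning its response to
surprises?}
\end{quote}

For general independent priors, the gain can be a factor proportional to the
life span $\tau$ (Section \ref{sec-nondir}). For Dirichlet priors, an argument
in \cite{SGS} suggests that adaptive sampling never yields more per step, on
average, than the best first observation. We show that it can, and find the
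exact limits. All three results below assume independent Dirichlet priors, with
arbitrary parameters and any finite numbers of outcomes.

\begin{enumerate}
\item Suppose that any experiment may be performed at any time. Then the
optimal explorer gains at most $3/2$ times as much as the best allocation fixed
in advance, and at most $3/2$ times as much as the greedy explorer. Neither
constant can be lowered.

\item Suppose that the experiments are placed in an environment with known
dynamics. Then the largest ratio between the optimal explorer and the best
explorer that ignores the outcomes is
$(\frac12+o(1))\log\tau/\log\log\tau$.

\item Suppose that the dynamics themselves are to be learned, as in Section 4
of \cite{SGS}. Then the discounted curiosity Q-value is at most
$\frac32g_\alpha/(1-\gamma)$, where $g_\alpha$ is the largest expected one-step
gain under the prior. Again $3/2$ is optimal. The error bounds in Propositions
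2 and 3 of \cite{SGS} would give the constant $1$, so they do not hold as
stated. We supply a replacement.
\end{enumerate}

The upper bounds come from two inequalities for a single experiment. If $F(k)$
is the information in $k$ observations, they compare the information collected
up to a stopping time $T$ with $F(\E T)$ and with $\E F(T)$.

Section 2 sets up the model and the estimates that we need. Section 3 proves
the two inequalities, and Section 4 applies them to exploration. Section 5
gives the matching examples. Earlier work is discussed in Section 6, and
Section 7 concludes.

\section{Preliminaries}

Logarithms are natural, $x^+=\max(x,0)$, and $\log^+x=(\log x)^+$. References
to numbered statements of \cite{SGS} are to the arXiv version.

\subsection{Experiments, Environments and Policies}

There are finitely many \emph{experiments} $e$, each with a finite set of at
least two outcomes. Experiment $e$ has an unknown outcome distribution
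$\Theta_e$, and its outcomes are i.i.d.\ given $\Theta_e$. Except in Section
\ref{sec-nondir}, we make the following assumption.

\begin{description}
\item[Assumption.] The $\Theta_e$ are independent, and
$\Theta_e\sim\Dir(\alpha_e)$ for a vector $\alpha_e$ with positive entries.
\end{description}

The agent performs one experiment per step, in one of three kinds of
environment.

\begin{description}
\item[Static.] Any experiment may be chosen at any step.
\item[Known dynamics.] The agent moves in a finite MDP whose transition law is
known. Each state-action pair is labeled with an experiment, and labels may
repeat. The outcomes do not affect the transitions.
\item[Unknown dynamics.] The experiments are the state-action pairs of a finite
MDP, and the outcome is the next state.
\end{description}

The \emph{curiosity value} $v^\tau_\pi$ of a policy $\pi$ is the expected KL
divergence of the posterior after $\tau$ steps from the prior. The optimal value
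is $v^\tau=\sup_\pi v_\pi^\tau$. In the first two kinds of environment, call a
policy \emph{blind} if it does not use the outcomes of the experiments. It may
still use the states that it has visited. Let $v^\tau_{\rm blind}$ be the best
value of a blind policy. A \emph{greedy} policy always chooses an experiment of
largest immediate expected gain under the current posterior. Its value, with
ties broken in any way, is denoted by $v^\tau_{\rm greedy}$.

\subsection{Information Gain of a Stopped Experiment}

Consider one experiment with prior $\Dir(\alpha)$ and outcomes
$X_1,X_2,\ldots$. Let $n=|\alpha|=\sum_j\alpha_j$. After $t$ observations the
posterior is $\Dir(\alpha^t)$, where $\alpha^t$ is $\alpha$ plus the outcome
counts. Its total is $n_t=n+t$, and the next outcome is $j$ with probability
$\alpha_j^t/n_t$. We call $j$ \emph{unseen at time $t$} if it is not among
$X_1,\ldots,X_t$.

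Let $\psi$ be the digamma function, and put
\[
\varphi(x)=\psi(x+1)-\log x,\qquad f(x)=x\varphi(x).
\]
The expected gain of one observation is \cite[Section 4.3]{SGS}
\begin{equation}
g(\alpha)=\frac1n\Big[\sum_jf(\alpha_j)-f(n)\Big]
=\sum_j\frac{\alpha_j}{n}\big[\varphi(\alpha_j)-\varphi(n)\big].
\label{eq-g}
\end{equation}
It equals $I(\Theta;X_1)$, so it is positive and at most the entropy of $X_1$.
Write
\[
g_t=g(\alpha^t),\qquad \bar g_t=\E g_t,\qquad
F_\alpha(k)=\sum_{t<k}\bar g_t=I(\Theta;X_1,\ldots,X_k).
\]
We extend $F_\alpha$ to $[0,\infty)$ by linear interpolation. By
exchangeability, $\bar g_t=H(X_{t+1}|X_1,\ldots,X_t)-H(X_1|\Theta)$ is
nonincreasing. Hence $F_\alpha$ is concave, and $F_\alpha(x)\le xg(\alpha)$.

Stopping times refer to a filtration $\cF_t=\sigma(U,X_1,\ldots,X_t)$, where
$U$ is any side randomness independent of the experiment. The information
collected up to a stopping time $T\geq0$ is
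\[
J_\alpha(T)=\E\sum_{t<T}g_t .
\]

To relate this to exploration, draw the whole outcome sequence of every
experiment in advance. Let $N_e$ be the number of times that $\pi$ performs $e$
in $\tau$ steps. Take $U$ to consist of the other sequences and the random
choices made by the policy and by any known dynamics. Then $N_e$ is a stopping
time for $e$. Information gain is additive in expectation
\cite[Eq.~2]{SGS} and the posterior remains a product, so
\begin{equation}
v^\tau_\pi=\sum_eJ_{\alpha_e}(N_e).\label{eq-value}
\end{equation}
For a blind policy, the $N_e$ are independent of the outcomes, and this becomes
\begin{equation}
v^\tau_\pi=\sum_e\E F_{\alpha_e}(N_e).\label{eq-blind}
\end{equation}

\subsection{Estimates for the Dirichlet Gain}

As in \cite{SGS}, we start from a result of Alzer \cite{Alzer}.

\begin{theorem}[Alzer]
The derivative $f'$ is strictly completely monotonic on $(0,\infty)$. Moreover,
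$f(0+)=0$ and $f(\infty)=\frac12$.
\end{theorem}

Thus $f$ is increasing and concave. Also $f'$ is log-convex, as is every
positive completely monotonic function. We use the standard bounds
$\log x-1/x\le\psi(x)\le\log x$ and two numerical values,
\[
f(1)=\psi(2)=0.4227\ldots,\qquad f'(1)=\psi(2)+\psi'(2)-1=0.0677\ldots.
\]
Define
\begin{gather*}
h(x)=f(x)+f(1)-f(x+1),\\
y(x)=\min\Big\{\frac12,\frac32h(x)\Big\},\qquad
c(x)=\frac12\log\frac1{2y(x)} .
\end{gather*}
Roughly speaking, $h(x)$ is the share of the gain due to an outcome with
parameter $x$, and $c(x)$ bounds the value of following up on its first
appearance.

\begin{lemma}
\label{lem-f}For $x>0$ the following hold.
\begin{enumerate}
\item[a)] $-\varphi'(x)\ge\frac1{x(2x+1)}$, and
$\log(1+\frac1{2x})\le\varphi(x)\le\log(1+\frac1x)$.
\item[b)] $h$ is increasing, $\frac45f(x)\le h(x)\le f(x)$, and
$f(x)-h(x)\le0.07x$.
\item[c)] If $x\le x'$, then
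$0\le c(x)-c(x')\le\frac12[\varphi(x)-\varphi(x')]$.
\item[d)] $f(x)+xc(x)\le y(x)$. In particular, $xc(x)\le\frac12h(x)$.
\end{enumerate}
\end{lemma}

\begin{sproof}
a) We have $\varphi'(x)=\psi'(x+1)-1/x$ and
\[
\psi'(x+1)=\sum_{k\ge1}\frac1{(x+k)^2}
\le\sum_{k\ge1}\frac1{(x+k)^2-\frac14}=\frac1{x+\frac12}.
\]
This gives the first claim. Integrating it from $x$ to $\infty$ gives the lower
bound on $\varphi$. The upper bound is $\psi(x+1)\le\log(x+1)$.

b) Since $f'$ is decreasing, $h'>0$ and $0\le f(x+1)-f(1)\le xf'(1)$. By
log-convexity, $r(u)=f'(u+1)/f'(u)$ is nondecreasing. So is its running average
\[
\frac{\int_0^xr(u)f'(u)\,du}{\int_0^xf'(u)\,du}=1-\frac{h(x)}{f(x)} .
\]
Hence $h/f$ is nonincreasing, and its limit is $2f(1)>\frac45$.

c) From $f\le\frac12$ we get $1/\varphi(x)\ge2x$. Together with a), this gives
\[
(\log f+\varphi)'=\frac1x+\varphi'\Big(1+\frac1\varphi\Big)\le0 .
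\]
As $h/f$ is nonincreasing, $\log h+\varphi$ is nonincreasing too. Therefore
\[
0\le\log\frac{y(x')}{y(x)}\le\log\frac{h(x')}{h(x)}\le\varphi(x)-\varphi(x').
\]

d) If $y(x)=\frac12$, then $c(x)=0$ and the first claim is clear. Otherwise,
use that $\log(3h)+\varphi$ is nonincreasing with limit $\log(3f(1))>0.23$.
With b), this yields
\[
2xc(x)=-x\log(3h(x))\le f(x)-0.23x\le f(x)-3[f(x)-h(x)],
\]
which is the first claim. The second follows from $y\le\frac32h$ and $f\ge h$.
\end{sproof}

The next lemma separates the gain into contributions of single outcomes.

\begin{lemma}
\label{lem-split}For every parameter vector $\beta$ and outcome $i$,
\[
|\beta|\,g(\beta)\le\sum_{j\ne i}f(\beta_j).
\]
If $\beta_i\ge1$, then also $|\beta|\,g(\beta)\ge\sum_{j\ne i}h(\beta_j)$.
\end{lemma}

\begin{sproof}
By Eq.~\ref{eq-g},
$|\beta|g(\beta)=\sum_{j\ne i}f(\beta_j)-[f(|\beta|)-f(\beta_i)]$. The bracket
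is nonnegative. If $\beta_i\ge1$, add the other entries to $\beta_i$ one at a
time. By concavity, adding $\beta_j$ raises $f$ by at most $f(1+\beta_j)-f(1)$.
\end{sproof}

For the examples we need a lower bound on the value of a long run of
observations.

\begin{lemma}
\label{lem-long}For $\alpha=(a,b)$ and every integer $k\geq0$,
\[
F_\alpha(k)\ge\frac12\Big[\log\Big(1+\frac k{a+b}\Big)-\frac1a-\frac1b\Big].
\]
\end{lemma}

\begin{sproof}
Let $D=\sum_{t<k}1/n_t$, so that $D\ge\log(1+k/n)$. By Eq.~\ref{eq-g},
\[
F_\alpha(k)=\E\sum_{t<k}\big[\varphi(\alpha^t_{X_{t+1}})-\varphi(n_t)\big].
\]
Lemma \ref{lem-f}a gives $\varphi(x)\ge\frac12\log\frac{x+1}x$, and
$\varphi(n_t)\le1/(2n_t)$. After telescoping,
\[
2F_\alpha(k)\ge\sum_{j=1,2}\E\log\frac{\alpha^k_j}{\alpha_j}-D .
\]
At each step, $\psi(\alpha_j^t)$ grows by $1/\alpha_j^t$ with probability
$\alpha_j^t/n_t$ and is otherwise unchanged. Thus
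\[
\E\log\alpha_j^k\ge\E\psi(\alpha_j^k)=\psi(\alpha_j)+D
\ge\log\alpha_j-\frac1{\alpha_j}+D,
\]
and the claim follows.
\end{sproof}

\section{Optional Stopping of a Dirichlet Experiment}

The gain $g_t$ decreases on average, but a surprise can raise it. For instance,
$g(1.1,0.1)\approx0.152$, whereas $g(1.1,1.1)\approx0.180$. An agent can
therefore profit by continuing after a surprise and stopping otherwise. In this
section we bound that profit. The prior $\alpha$ is fixed and dropped from $F$
and $J$, and the outcomes are numbered so that $\alpha_1=\max_j\alpha_j$.

\subsection{Comparison with the Mean Sample Size}

We put a price on each observation and divide it among the outcomes. The first
step is to bound what one outcome can earn at a given price.

\begin{lemma}
\label{lem-one}Fix an outcome $j$, a time $m\ge1$ and a price $\mu>0$. Let
$Y=y(\alpha_j)$ if $j$ is unseen at time $m$, and $Y=\frac12$ otherwise. For
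every bounded stopping time $T$,
\[
\E\Big[\sum_{m\le t<T}\Big(\frac{f(\alpha_j^t)}{n_t}-\mu\Big)\Bigm|\cF_m\Big]
\le\frac12\log^+\frac{Y}{\mu n_m}.
\]
\end{lemma}

\begin{sproof}
Write $r_t=f(\alpha^t_j)/n_t$, so that $r_t\le1/(2n_t)$. Since $n_t\ge t$, for
$m'\ge1$ and $\mu^*\ge\mu$ we have
\begin{align}
\sum_{t\ge m'}\Big(\min\Big\{\mu^*,\frac1{2n_t}\Big\}-\mu\Big)^+
&=\int_\mu^{\mu^*}\#\Big\{t\ge m':n_t<\frac1{2\nu}\Big\}\,d\nu\nonumber\\
&\le\frac12\log\frac{\mu^*}\mu.\label{eq-layer}
\end{align}
The choice $\mu^*=\max\{\mu,1/(2n_{m'})\}$ gives
\begin{equation}
\sum_{t\ge m'}(r_t-\mu)^+\le\frac12\log^+\frac1{2\mu n_{m'}}.\label{eq-seen}
\end{equation}
With $m'=m$, this proves the lemma when $j$ has been seen.

Now let $j$ be unseen at time $m$. Put $a=\alpha_j$ and $\mu^*=y(a)/n_m$.
Suppose first that $\mu\ge\mu^*$. By Eq.~\ref{eq-seen}, the terms after the
first appearance of $j$ add up to at most $c(a)$. So the sum in the lemma is at
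most
\[
\sum_{m\le t<T}\mathbf 1\{j\text{ unseen at }t\}
\Big[\frac{f(a)}{n_t}-\mu+c(a)\mathbf 1\{X_{t+1}=j\}\Big].
\]
While $j$ is unseen, the mean of the bracket given $\cF_t$ is
$[f(a)+ac(a)]/n_t-\mu$. This is nonpositive by Lemma \ref{lem-f}d, as required.

Finally, suppose that $\mu<\mu^*$. For every $t$,
\[
r_t-\mu\le(r_t-\mu^*)\,\mathbf 1\Big\{\frac1{2n_t}\ge\mu^*\Big\}
+\Big(\min\Big\{\mu^*,\frac1{2n_t}\Big\}-\mu\Big)^+ .
\]
Sum over $m\le t<T$. The indicator truncates $T$ at a deterministic time, so
the first terms have nonpositive conditional mean by the case just proved. The
second terms are bounded by Eq.~\ref{eq-layer}.
\end{sproof}

We can now prove the first of the two inequalities.

\begin{proposition}
\label{prop-mean}For every Dirichlet prior and every stopping time $T$ with
finite mean,
\[
J(T)\le\frac32F(\E T)\le\frac32\,g(\alpha)\,\E T .
\]
\end{proposition}

\begin{sproof}
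By monotone convergence we may assume that $T$ is bounded. We show that for
every $\lambda>0$,
\begin{equation}
\E\sum_{t<T}(g_t-\lambda)\le\sup_{k\geq0}\Big[\frac32F(k)-\lambda k\Big].
\label{eq-dual}
\end{equation}
This suffices. Indeed, for $\lambda=\frac32\bar g_{\lfloor\E T\rfloor}$,
concavity bounds the right side by $\frac32F(\E T)-\lambda\E T$.

Let $W=\sum_{j\ne1}y(\alpha_j)$, and let $m$ be the least integer $m\ge1$ with
$\lambda n_m\ge W$. We bound the profit made from time $m$ on, and charge it to
the steps before $m$.

\emph{Step 1: the profit from time $m$ on.} Condition on $\cF_m$ and write
$i=X_1$. By Lemma \ref{lem-split}, $g_t\le\sum_{j\ne i}f(\alpha_j^t)/n_t$. Give
each outcome $j\notin\{1,i\}$ the price $y(\alpha_j)/n_m$. If $i\ne1$, give
outcome $1$ the price $y(\alpha_i)/n_m$. These prices add up to
$W/n_m\le\lambda$.

Apply Lemma \ref{lem-one} to each $j\ne i$. An outcome $j\notin\{1,i\}$ earns
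at most $0$ if it is unseen at time $m$, and at most $c(\alpha_j)$ otherwise.
If $i\ne1$, outcome $1$ earns at most $c(\alpha_i)-c(\alpha_1)$ if it is
unseen, and at most $c(\alpha_i)$ otherwise. Define the nonnegative variables
\begin{align*}
z_0&=c(\alpha_{X_1})-c(\alpha_1),\\
z_t&=c(\alpha_{X_{t+1}})\,\mathbf 1\{X_{t+1}\text{ unseen at }t\}\qquad(t\ge1).
\end{align*}
The bounds for the single outcomes add up to
\begin{equation}
\E\Big[\sum_{m\le t<T}(g_t-\lambda)\Bigm|\cF_m\Big]
\le\mathbf 1\{T>m\}\sum_{t<m}z_t\le\sum_{t<\min(T,m)}z_t .\label{eq-tail}
\end{equation}

\emph{Step 2: each charge is at most half of the gain.} By Lemma
\ref{lem-f}c,
\[
2z_0\le\varphi(\alpha_{X_1})-\varphi(\alpha_1)
\le\varphi(\alpha_{X_1})-\varphi(n),
\]
so $\E[z_0|\cF_0]\le g_0/2$ by Eq.~\ref{eq-g}. For $t\ge1$ we have
$\alpha^t_{X_1}\ge1$. Lemmas \ref{lem-f}d and \ref{lem-split} then give
\[
\E[z_t|\cF_t]=\sum_{j\text{ unseen at }t}\frac{\alpha_jc(\alpha_j)}{n_t}
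\le\frac1{2n_t}\sum_{j\ne X_1}h(\alpha_j)\le\frac{g_t}2 .
\]
Since $\{T>t\}\in\cF_t$, Eq.~\ref{eq-tail} now implies
\begin{equation}
\E\sum_{t<T}(g_t-\lambda)\le\E\sum_{t<\min(T,m)}\Big(\frac32g_t-\lambda\Big).
\label{eq-head}
\end{equation}

\emph{Step 3: removing the stopping time.} If $m=1$, the right side of
Eq.~\ref{eq-head} is at most $(\frac32F(1)-\lambda)^+$, which gives
Eq.~\ref{eq-dual}. Let $m\ge2$. For $1\le t<m$, Lemma \ref{lem-split} and the
maximality of $\alpha_1$ show that, on every path,
\[
\frac32g_t\ge\frac3{2n_t}\sum_{j\ne X_1}h(\alpha_j)\ge\frac W{n_t}>\lambda .
\]
Also $\frac32g_0\ge\frac32\bar g_1>\lambda$. So $\frac32g_t-\lambda$ is
positive for every $t<m$, and the right side of Eq.~\ref{eq-head} is at most
$\frac32F(m)-\lambda m$.
\end{sproof}

\subsection{Comparison with an Independent Sample Size}

In a dynamic environment, the mean sample sizes of a policy need not be
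attainable along any one route. A blind agent can, however, reproduce their
distribution. The relevant benchmark is then $\E F(T)$, which may be much
smaller than $F(\E T)$.

\begin{proposition}
\label{prop-indep}There are numbers
\[
C_\tau=\Big(\frac12+o(1)\Big)\frac{\log\tau}{\log\log\tau}\qquad(\tau\to\infty),
\]
depending only on $\tau$, such that $J(T)\le C_\tau\,\E F(T)$ for every
Dirichlet prior and every stopping time $T\le\tau$.
\end{proposition}

\begin{sproof}
We may assume that $L=1+\log\tau$ is large. Put $P_t=\Prb(T>t)$, so that
$\E F(T)=\sum_tP_t\bar g_t$. Choose a starting time $t_0$ and a reference
outcome $\iota$ by
\[
(t_0,\iota)=(0,1)\ \text{ if }\alpha_1\ge1,\qquad
(t_0,\iota)=(1,X_1)\ \text{ if }\alpha_1<1 .
\]
Then $\alpha^t_\iota\ge1$ for $t\ge t_0$, and $\sum_{t_0\le t<\tau}1/n_t\le L$.
By Lemma \ref{lem-split},
\begin{equation}
J(T)\le t_0P_0g_0+\sum_jJ_j,\qquad
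J_j=\E\sum_{t_0\le t<T}\mathbf 1\{\iota\ne j\}\frac{f(\alpha_j^t)}{n_t}.
\label{eq-Jj}
\end{equation}

\emph{Step 1: the outcomes $j\ne1$.} Let $B=\sum_{t\ge t_0}P_t/n_t$. Clearly
$J_j\le B/2$. If $\iota\ne j$, then $j$ is unseen at time $t_0$. The
probability that it first appears as $X_{t+1}$, for some $t_0\le t<T$, is at
most $\alpha_jB$. The terms after that appearance add up to at most $L/2$.
Hence
\[
J_j\le B\min\Big\{\frac12,\ f(\alpha_j)+\frac{\alpha_jL}2\Big\}.
\]
For $x\le1/L$, Lemma \ref{lem-f}a,b gives
$h(x)/x\ge\log(L/2)-0.07\ge\log L-1$. If $\alpha_j\le1/L$, use the second entry
of the minimum. Otherwise use the first, together with
$h(\alpha_j)\ge h(1/L)$. In both cases
\[
J_j\le Kh(\alpha_j)B,\qquad K=\frac54+\frac L{2(\log L-1)} .
\]
For $t\ge t_0$, Lemma \ref{lem-split} and the maximality of $\alpha_1$ give
$n_t\bar g_t\ge\sum_{j\ne1}h(\alpha_j)$. Thus
\begin{equation}
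\sum_{j\ne1}J_j\le K\sum_{t\ge t_0}P_t\bar g_t .\label{eq-minor}
\end{equation}
If $\alpha_1\ge1$, then $t_0=0$ and $J_1=0$, and we are done.

\emph{Step 2: outcome $1$, when $\alpha_1<1$.} Put
\[
p=\Prb(X_1\ne1),\qquad u_t=\E\big[\mathbf 1\{X_1\ne1\}f(\alpha_1^t)\big],
\qquad R=\frac L{\log^2L}.
\]
Then $u_t\le p/2$, and $n_t\bar g_t\ge\frac45u_t$ for $t\geq1$ by Lemmas
\ref{lem-f}b and \ref{lem-split}. The event $\{T>0\}$ is independent of the
outcomes. So time $t$ contributes at most $\min\{P_t/2,P_0u_t\}/n_t$ to $J_1$.
Using the first entry when $u_t\ge1/R$, and the second otherwise, we obtain
\begin{equation}
J_1\le R\sum_{t\ge1}P_t\bar g_t+P_0L\min\Big\{\frac p2,\frac1R\Big\}.
\label{eq-major}
\end{equation}

We compare the last term with $P_0g_0$. Note that $n=\alpha_1/(1-p)$, and let
$p_*=(\log^4L)/L$. If $p\le p_*$, then $n\le2$. Since $\alpha_j\le pn$ for
$j\ne1$, and $\psi(3)-\psi(1)=\frac32$, Eq.~\ref{eq-g} gives
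\[
g_0\ge p[\varphi(pn)-\varphi(n)]\ge p\Big(\log\frac1{p_*}-\frac32\Big)
=(1-o(1))\,p\log L .
\]
If $p>p_*$, then Eq.~\ref{eq-g} and Lemma \ref{lem-f}a give
\[
g_0\ge\varphi(\alpha_1)-\varphi(n)
\ge\int_{\alpha_1}^{(1+p)\alpha_1}\frac{dx}{5x}\ge\frac{p_*}{10},
\]
so that $L/R\le10g_0L/\log^2L$. In either case the last term of
Eq.~\ref{eq-major} is at most $K'P_0g_0$, where $K'=(\frac12+o(1))L/\log L$
depends only on $L$.

Combining Eqs.~\ref{eq-Jj}--\ref{eq-major}, we get
\[
J(T)\le(1+K')P_0g_0+(K+R)\sum_{t\ge1}P_t\bar g_t .
\]
The claim follows with $C_\tau=\max\{1+K',K+R\}$.
\end{sproof}

\section{Limits on Optimal Bayesian Exploration}

\subsection{Static Environments}

\begin{proposition}
\label{prop-static}In a static environment with independent Dirichlet priors,
for every $\tau$,
\[
v^\tau\le\frac32v^\tau_{\rm blind}\qquad\text{and}\qquad
v^\tau\le\frac32v^\tau_{\rm greedy}.
\]
\end{proposition}

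\begin{sproof}
Add a subscript $e$ to the quantities of Section 2.2, and fix a policy $\pi$.
By Eq.~\ref{eq-value} and Proposition \ref{prop-mean},
$v_\pi^\tau\le\frac32\sum_eF_{\alpha_e}(\E N_e)$. This sum is a combination of
the numbers $\bar g_{e,t}$, with weights in $[0,1]$ that add up to $\tau$. It is
therefore at most the sum of the $\tau$ largest $\bar g_{e,t}$. As
$\bar g_{e,t}$ is nonincreasing in $t$, a fixed allocation attains that value.

For the second inequality, let $w_{e,t}=\min_{s\le t}g_{e,s}$. Cut the sequence
of experiment $e$ into blocks, starting a new block whenever $w_{e,t}$ drops.
The blocks begin at stopping times. Within a block that begins at $\sigma$, we
have $w_{e,t}=g_{e,\sigma}$. Given the past at $\sigma$, the remaining outcomes
form an experiment with prior $\Dir(\alpha_e^\sigma)$. Apply the bound
$J(T)\le\frac32g(\alpha)\E T$ conditionally to each block, truncated at $N_e$,
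and sum. This gives
\begin{equation}
v^\tau_\pi\le\frac32\,\E\sum_e\sum_{t<N_e}w_{e,t}.\label{eq-charge}
\end{equation}

Now fix all outcome sequences and run the greedy policy on them. Let $N'_e$ be
its counts, and let $\mu$ be the smallest gain that it selects in $\tau$ steps.
Then $w_{e,t}\ge\mu$ for $t<N_e'$. When $\mu$ was selected, every experiment
had a current gain of at most $\mu$, so $w_{e,t}\le\mu$ for $t\ge N'_e$. Thus
the greedy policy collects the $\tau$ largest of the $w_{e,t}$, and
\[
\sum_e\sum_{t<N_e}w_{e,t}\le\sum_e\sum_{t<N'_e}w_{e,t}
\le\sum_e\sum_{t<N'_e}g_{e,t}.
\]
Take expectations and substitute into Eq.~\ref{eq-charge}.
\end{sproof}

By Eq.~\ref{eq-g}, each $\bar g_{e,t}$ is a sum of expectations over
beta-binomial variables. The best fixed allocation can therefore be found with
polynomially many arithmetic operations and evaluations of $f$, counted in
$\tau$ and the total number of outcomes. It obtains at least two thirds of the
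value of the exponential recursion in \cite[Section 3.3]{SGS}.

\subsection{Environments with Known Dynamics}

\begin{proposition}
\label{prop-known}In an environment with known dynamics and independent
Dirichlet priors, $v^\tau\le C_\tau v^\tau_{\rm blind}$, with $C_\tau$ as in
Proposition \ref{prop-indep}.
\end{proposition}

\begin{sproof}
For any policy $\pi$, Eq.~\ref{eq-value} and Proposition \ref{prop-indep} give
$v_\pi^\tau\le C_\tau\sum_e\E F_{\alpha_e}(N_e)$. Let a blind agent draw
imaginary outcome sequences from the prior, and run $\pi$ on these in place of
the real ones. Its counts have the same law as the $N_e$. By
Eq.~\ref{eq-blind}, its value is $\sum_e\E F_{\alpha_e}(N_e)$.
\end{sproof}

\subsection{Environments with Unknown Dynamics}

We use the notation of \cite[Section 4]{SGS}. For $0\le\gamma<1$, the curiosity
Q-value $q^{\gamma,\tau}_{\pi,\alpha}(s,a)$ is the expected discounted gain of
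$\tau$ steps, when the agent performs $a$ at $s$ and then follows $\pi$. Its
limit as $\tau\to\infty$ is $q^\gamma_{\pi,\alpha}(s,a)$. The subscript $\pi$ is
omitted for the optimal values, and $g_\alpha=\max_{s,a}g(\alpha_{s,a})$.

Propositions 2 and 3 of \cite{SGS} bound the error of truncating at $\tau$ by
$\gamma^\tau g_\alpha/(1-\gamma)$. At $\tau=1$ this would give
$q_\alpha^\gamma\le g_\alpha/(1-\gamma)$, which Section \ref{sec-mdp} refutes.
The proof there conditions on the final state-action pair and on its number of
earlier visits, and then treats the outcomes of those visits as an unselected
sample. But the policy may have returned to the pair because of those outcomes.
The existence of the limits is not affected, and the following bound holds
instead.

\begin{proposition}
\label{prop-mdp}In every finite MDP with independent Dirichlet priors,
\[
q^\gamma_\alpha\le\frac32\cdot\frac{g_\alpha}{1-\gamma},\qquad
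0\le q^\gamma_\alpha-q_\alpha^{\gamma,\tau}
\le\frac32\,g_\alpha\gamma^\tau\Big(\tau+\frac1{1-\gamma}\Big)
\]
at every state-action pair. The same bounds hold for the values of any policy.
\end{proposition}

\begin{sproof}
Fix a policy and an initial pair, and let $x_t\ge0$ be the expected gain at step
$t$. By Eq.~\ref{eq-value} and Proposition \ref{prop-mean},
$\sum_{t<k}x_t\le\frac32kg_\alpha$ for every $k$. Hence, for $\tau\ge0$,
\[
\sum_{t\ge\tau}\gamma^tx_t
=(1-\gamma)\sum_{k>\tau}\gamma^{k-1}\sum_{\tau\le t<k}x_t
\le\frac32\,g_\alpha\gamma^\tau\Big(\tau+\frac1{1-\gamma}\Big).
\]
This is the second bound for the policy, and $\tau=0$ gives the first. Taking
suprema over policies gives the bounds for the optimal values.
\end{sproof}

\section{Examples}

\subsection{Searching for a Rare Outcome}
\label{sec-rare}

\begin{proposition}
\label{prop-rare}For every $C<\frac32$, there are a life span $\tau$ and a
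static environment of two-outcome Dirichlet experiments with
\[
v^\tau>C\max\{v^\tau_{\rm blind},v^\tau_{\rm greedy}\}.
\]
\end{proposition}

\begin{sproof}
Let $\beta=(1+\varepsilon,\varepsilon)$, which is the posterior of
$\Dir(\varepsilon,\varepsilon)$ after one observation. Put
\[
\ell=\log\frac1\varepsilon,\qquad p=\frac\varepsilon{1+2\varepsilon},\qquad
k=\Big\lceil\frac1{\varepsilon\ell}\Big\rceil .
\]
Asymptotic notation refers to $\varepsilon\to0$. By Lemmas \ref{lem-f} and
\ref{lem-split}, $g(\beta)\sim\varepsilon\ell$.

In one \emph{round}, the agent performs a fresh experiment with prior
$\Dir(\beta)$. If outcome $2$ appears, which has probability $p$, it performs
that experiment $k$ more times. The mean length of a round is $1+pk=1+o(1)$. By
Lemma \ref{lem-long}, its mean gain is
\begin{equation}
g(\beta)+pF_{(1+\varepsilon,1+\varepsilon)}(k)
\ge g(\beta)+\Big(\frac12-o(1)\Big)\varepsilon\ell
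=\Big(\frac32-o(1)\Big)g(\beta).\label{eq-round}
\end{equation}
Let the environment contain $\tau$ such experiments, so that fresh ones never
run out. The rounds are i.i.d. By the renewal-reward theorem,
$v^\tau\ge(\frac32-o(1))\tau g(\beta)$ once $\tau$ is large enough in terms of
$\varepsilon$.

Add $\tau$ decoy experiments with prior $\Dir(N,N)$. Here $N\ge1$ is chosen, by
continuity, so that $g(N,N)=(1+\varepsilon)g(\beta)$. Then $N\to\infty$, and
$g(N,N)\sim1/(4N)$ by Eq.~\ref{eq-g}. A fresh decoy is always available, so the
greedy policy performs only decoys. By Lemma \ref{lem-split}, the gain of a
decoy never exceeds $1/(4N)$. Thus
$v^\tau_{\rm greedy}\le(1+o(1))\tau g(\beta)$. Finally, Eq.~\ref{eq-blind} gives
$v^\tau_{\rm blind}\le(1+\varepsilon)\tau g(\beta)$.
\end{sproof}

The example explains the constant. An event of probability $\varepsilon$ teaches
about $\log(1/\varepsilon)$ nats when it occurs. The agent can afford to follow
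it up with nearly $1/\varepsilon$ observations, and these teach another
$\frac12\log(1/\varepsilon)$ nats.

\subsection{An MDP with Two States}
\label{sec-mdp}

\begin{proposition}
\label{prop-two}For every $C<\frac32$, there are a finite two-state MDP with
independent Dirichlet priors, a discount $\gamma<1$ and a pair $(s,a)$ such that
$q_\alpha^\gamma(s,a)>Cg_\alpha/(1-\gamma)$.
\end{proposition}

\begin{sproof}
Keep $\beta$, $p$ and $k$ from the previous proof. Give every pair the prior
$\Dir(\beta)$ on the states $\{1,2\}$, so that $g_\alpha=g(\beta)$. Suppose
first that there are infinitely many actions.

At state $1$, the agent carries out the rounds of Section \ref{sec-rare}.
Whenever it is at state $2$, it tries fresh actions until it is back at state
$1$. This takes $1/(1-p)\le2$ steps on average. A round, including these
returns, has mean length at most $1+p(3k+2)=1+o(1)$. Its mean gain is at least
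that in Eq.~\ref{eq-round}. Fix $\varepsilon$ small enough. By the
renewal-reward theorem, the average expected gain per step converges to a limit
greater than $Cg_\alpha$.

The discounted value, multiplied by $1-\gamma$, has the same limit as
$\gamma\to1$. Fix $\gamma$ for which it exceeds $Cg_\alpha$. With only $A$
actions, the policy can still be followed for $A$ steps. Each gain is at most
$\log2$, so the loss is at most $\gamma^A\log2/(1-\gamma)$. A large finite $A$
therefore suffices.
\end{sproof}

\subsection{A Corridor with Dead Ends}

In the next environment the agent walks along a corridor, trying one experiment
in each cell. After each trial, it either moves on or turns into a dead end,
where it repeats that experiment for the rest of its life.

\begin{proposition}
\label{prop-corridor}For all large $\tau$, there is an environment with known
deterministic dynamics, two actions and two-outcome Dirichlet experiments, in
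which
\[
v^\tau_{\rm blind}\le1+o(1),\qquad
v^\tau\ge\Big(\frac12-o(1)\Big)\frac{\log\tau}{\log\log\tau}.
\]
\end{proposition}

\begin{sproof}
Put $L=1+\log\tau$ and
\[
M=\lceil L\log L\rceil,\qquad p=\frac1{L\log^2L},\qquad\delta=\frac{\log L}L .
\]
The corridor has $M$ cells, and the last one leads only to its dead end. Thus
the possible sequences of experiments are $(1,2,\ldots,i,i,\ldots,i)$ with
$i\le M$. Every experiment has the parameter $\alpha=((1-p)\delta,p\delta)$.

Let the agent turn at the first experiment that shows outcome $2$. It finds one
with probability $1-(1-p)^M\sim1/\log L$. The posterior parameter is then
$((1-p)\delta,1+p\delta)$, and at least $\tau-M$ steps remain. Since
$1/\delta=o(L)$, Lemma \ref{lem-long} shows that these steps yield at least
$(\frac12-o(1))L$. This proves the bound on $v^\tau$.

By Eq.~\ref{eq-blind}, a blind agent gains at most $Mg(\alpha)+F_\alpha(\tau)$.
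The entropy bound gives $g(\alpha)\le p\log(1/p)+p$, so
$Mg(\alpha)\le1+o(1)$. Given $X_1\ne j$, outcome $j$ appears within $\tau$
observations with probability at most $\alpha_jL$. Lemma \ref{lem-split}, with
$i=X_1$, therefore gives
\[
F_\alpha(\tau)\le g(\alpha)+L\sum_{j=1,2}\Prb(X_1\ne j)
\Big[f(\alpha_j)+\frac{\alpha_jL}2\Big].
\]
For both outcomes, $\Prb(X_1\ne j)\,\alpha_j\le p\delta$, and
$f(\alpha_j)=O(\alpha_j\log L)$ by Lemma \ref{lem-f}a. Hence
$F_\alpha(\tau)\le g(\alpha)+O(p\delta L^2)=o(1)$.
\end{sproof}

Propositions \ref{prop-known} and \ref{prop-corridor} together give
\[
\sup\frac{v^\tau}{v^\tau_{\rm blind}}
=\Big(\frac12+o(1)\Big)\frac{\log\tau}{\log\log\tau},
\]
where the supremum is over all environments with known dynamics and independent
Dirichlet priors.

\subsection{Independence Alone Is Not Enough}
\label{sec-nondir}

Let $\tau$ be even, and take a static environment with $\tau$ independent
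experiments on the outcomes $\{0,\ldots,S\}$. With probability $1-1/\tau$, an
experiment always returns $0$. Otherwise it is \emph{rich}, and its
distribution is drawn from $\Dir(\tau/S,\ldots,\tau/S)$ on $\{1,\ldots,S\}$.

A blind agent gains at most $\tau H(X_1)\le\tau\log2+\log S$. An adaptive agent
can try up to $\tau/2$ experiments once each, and it finds a rich one with
probability at least $1-e^{-1/2}$. By Eq.~\ref{eq-g}, each further observation
of that experiment yields at least $[Sf(\tau/S)-\frac12]/(2\tau)$, which is
asymptotic to $\frac12\log S$ as $S\to\infty$. For large $S$ we get
$v^\tau\ge\frac\tau{11}v^\tau_{\rm blind}$. The bounds on the advantage over
blind policies thus depend on the Dirichlet form of the priors.

\section{Related Work}

Expected information gain as the value of an experiment goes back to Lindley
\cite{Lindley}. The closest work to ours is \cite{SGS}. From it we take the
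curiosity value, the representation of the Dirichlet gain by $f$, and the use of
Alzer's theorem. Its Lemma 4, which bounds the gain by singling out one outcome,
is the precursor of our Lemma \ref{lem-split}. Later analyses of information
gain as a reward address other questions, such as its rate of decay
\cite{Caron} and the quality of the evidence collected by its maximizers
\cite{Viteri}.

Guarantees for greedy selection usually rest on adaptive submodularity
\cite{GK}. That property fails here, since an observation can raise the gain of
the next one. Chen et al.\ \cite{Chen} analyze greedy information maximization
without it, with a guarantee that depends on a separability parameter of the
noise. Proposition \ref{prop-static} concerns a different, more structured
model, and its constant does not depend on the instance.

For monotone submodular functions of independent variables, the advantage of
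adaptivity is at most $e/(e-1)$ under a matroid constraint \cite{AN}. Under
prefix-closed constraints, which include routes, it is at most $2$ \cite{BSZ}.
Proposition \ref{prop-corridor} shows that no constant bound of the latter kind
holds for Dirichlet information gain. The benefit of adaptive sampling has also
been studied for hypothesis testing \cite{NJ}, and for information about the
best arm of a bandit \cite{GHQ}. We know of no earlier determination of either
of our two factors.

Several proof devices are borrowed. Pricing observations to separate
independent experiments is standard for bandits and budgeted learning
\cite{Gittins,GM}. The running minimum in Proposition \ref{prop-static} adapts
Weber's prevailing charge \cite{Weber}. Running an adaptive policy on imaginary
outcomes is the random-path argument of stochastic probing \cite{GNS,BSZ}.
Propositions \ref{prop-mean} and \ref{prop-indep} are in the tradition of Wald's
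identity \cite{Wald} and of Klass's comparison between stopping times and
independent times \cite{Klass}, both of which concern sums of independent
variables.

\section{Conclusion}

Under independent Dirichlet priors, optimal Bayesian exploration of a static
environment improves on greedy or blind exploration by at most one half, and
this is sharp. With known dynamics its advantage over blind exploration is
unbounded, but the worst case grows only like
$\log\tau/(2\log\log\tau)$. With unknown dynamics, the constant $3/2$ is the
sharp bound on the discounted curiosity value relative to
$g_\alpha/(1-\gamma)$. In that setting the outcomes also move the agent, and we
have not compared the optimal policy with simpler ones.

\end{document}
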